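# Joint Metric Privacy and Fixed-Rate Quantization: The Exact Order of the Gap to the Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Sofer, Shaked and Shlezinger proposed that, in federated learning (FL), the error of a dithered lattice quantizer should serve as part of the Laplace noise that protects a model update. We determine how much such a joint design can gain. We consider blocks of $L$ entries from a fixed cube, encoded with a fixed length of $R$ bits per entry. The message must retain the full $\ell_1$ metric privacy of the Laplace mechanism against a server that knows all shared randomness. For every fixed $L$, the least worst-case total variation distance to the Laplace mechanism is $\Theta(R^{L-1}4^{-LR})$. The least excess mean squared error for a uniform input has the same order. By contrast, adding Laplace noise and then applying any vector quantizer leaves an excess of order at least $4^{-R}$. Joint design therefore multiplies the exponent by $L$, and no scheme in this model does better. The construction is a randomized rounding to an algebraic lattice. The lower bound covers arbitrary codebooks and unlimited shared randomness, and it matches the power of $R$ in every dimension.

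## I. Introduction

An FL user who does not trust the server has to randomize each model update and also compress it. Both operations add error, so one may hope to let the same error serve both purposes. This is the idea of joint privacy enhancement and quantization (JoPEQ) [1]. JoPEQ adds privacy preserving noise (PPN) before a dithered lattice quantizer, and selects the PPN so that the total error should be Laplace or multivariate $t$.

The Laplace target cannot be met exactly in this way. In [1, Thm. III.2], the characteristic function of the PPN is the Laplace characteristic function divided by that of the lattice cell. The denominator vanishes at the nonzero dual lattice frequencies and the numerator does not, so the quotient is not a characteristic function. What remains is a quantitative question: how close to the Laplace mechanism can a quantizer come without giving up any privacy?

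Existing methods fall into two groups. The first quantizes a privatized value, as in the dithered Laplace mechanism of [2]. This preserves privacy and costs an excess squared error of order $4^{-R}$. The second simulates the mechanism exactly with variable-length messages, but weakens the guarantee against the server. The dyadic quantized Laplace mechanism [3] loses a factor $1+\eta$ in the privacy parameter and spends about $\log_2(1/\eta)$ additional bits on every entry. The guarantee for Poisson private representation [4] loses a factor larger than two. Finite private quantizers have also been designed numerically [5]. Without a rate limit, optimality properties of the Laplace mechanism and its discrete analogue appear in [6]–[8]. To our knowledge, no rate better than $4^{-R}$ was established with undiminished metric privacy, and no matching converse was known.

In this work we find the exact order of the gap for fixed-length schemes with fixed block length and input range. With $M=2^{LR}$ messages it is
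$$M^{-2}(\log M)^{L-1}.$$
Quantizing the Laplace output yields only the usual high-resolution rate $M^{-2/L}$. Thus the dimension leaves the polynomial exponent once the two tasks are treated together. This supports the proposal of [1] to use multivariate quantizers. We also prove that product codebooks cannot obtain the gain, and that for $L=2$ no choice of lattice and additive PPN obtains it in total variation.

Several of our tools are borrowed. The construction uses Frolov's lattices [9] and Smolyak's truncation [10]. A dyadic splitting of the scalar Laplace density into nonnegative layers appears in [3]. The converse starts from Roth's empty boxes [11] and from integration by parts against the privacy constraint, as in [7]. The order $M^{-2}(\log M)^{L-1}$ also occurs in cubature with mixed smoothness [12], but those lower bounds do not apply directly, because a quantizer chooses its own integrands. Two steps are new. One is a local correction that makes the message probabilities sum to one at no cost in privacy. The other is a choice of test functions that vanish near the coordinate hyperplanes through the codewords, which yields the full power of the logarithm.

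Section II formulates the problem. Section III presents the scheme and the two bounds, Section IV compares them with existing designs, and Section V concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. For $\boldsymbol k\in\mathbb Z_{\ge0}^L$, we set $|\boldsymbol k|=\sum_jk_j$. The positive constants $c,C$ may change from line to line.

## II. System Model and Preliminaries

### A. Private Quantizers

A user holds a block $\boldsymbol x\in\mathcal X=[-\gamma,\gamma]^L$, with $\gamma$ public. The user and the server share a seed $s$ that is independent of $\boldsymbol x$ and has an arbitrary distribution. A *scheme* sends message $m$ with probability $p_m(\boldsymbol x|s)$, and the server outputs $\boldsymbol y=\boldsymbol y_m(s)$. Any randomness of the decoder is included in $s$. We impose two requirements.

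- **R1 (Privacy).** For all $s,m,\boldsymbol x,\boldsymbol x'$, we have $p_m(\boldsymbol x|s)\le e^{\epsilon\|\boldsymbol x-\boldsymbol x'\|_1}p_m(\boldsymbol x'|s)$.
- **R2 (Compression).** For every $s$, there are at most $2^{LR}$ messages.

R1 is metric privacy against the decoder, as in [3]. It is the guarantee of the Laplace mechanism with scale $1/\epsilon$. It gives $\epsilon\Delta$-differential privacy for every $\ell_1$ sensitivity $\Delta$, and in particular local differential privacy on $\mathcal X$.

By rescaling we set $\epsilon=1$. Then R1 says that each $p_m(\cdot|s)$ is *admissible*: it is Lipschitz and $|\partial_jp_m|\le p_m$ almost everywhere, for every $j$.

### B. Lattice Preliminaries

Let $\mathbb K$ be a totally real number field of degree $L$, with discriminant $\Delta_{\mathbb K}$. Such fields exist for every $L$. The real embeddings map the integers of $\mathbb K$ to a lattice of covolume $\sqrt{\Delta_{\mathbb K}}$. The product of the coordinates of a nonzero point is a field norm, hence a nonzero integer. Scaling by $\kappa^{1/L}$ gives a lattice $\Lambda^*$ with
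$$\prod_j|\xi_j|\ge\kappa\qquad\text{for all }\boldsymbol\xi\in\Lambda^*\setminus\{\boldsymbol 0\}.\tag{1}$$
Its dual $\Lambda$ has $N=\kappa\sqrt{\Delta_{\mathbb K}}$ points per unit volume.

### C. Problem Formulation

Let $\boldsymbol z$ have independent entries with density $\rho(z)=\frac12e^{-|z|}$. Our first criterion assumes nothing about the distribution of the input:
$$\delta=\sup_{\boldsymbol x\in\mathcal X}\mathrm{TV}\big(\mathrm{law}(\boldsymbol y\,|\,\boldsymbol x),\ \mathrm{law}(\boldsymbol x+\boldsymbol z)\big).$$

For the second criterion, $\boldsymbol x$ is uniform on $\mathcal X$. For $|t|\le\gamma$, put
$$Z(t)=\int_{-\gamma}^{\gamma}e^{-|x-t|}dx,\qquad \mu(t)=\frac1{Z(t)}\int_{-\gamma}^{\gamma}xe^{-|x-t|}dx .$$
Let $\boldsymbol T$ be $\boldsymbol x+\boldsymbol z$ clipped to $\mathcal X$. The posterior mean of $\boldsymbol x$ given $\boldsymbol x+\boldsymbol z$ is $\mu(\boldsymbol T)$, applied entrywise. The *excess distortion* is
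$$\mathcal E=\mathbb E\|\boldsymbol y-\boldsymbol x\|^2-D_{\rm Lap},\qquad D_{\rm Lap}=\mathbb E\|\mu(\boldsymbol T)-\boldsymbol x\|^2 .$$
We seek the infima $\delta^*(R)$ and $\mathcal E^*(R)$ over all schemes satisfying R1 and R2.

## III. Optimal Joint Privacy and Quantization

### A. Layered Lattice Rounding

Choosing a lattice point $\boldsymbol u$ with probability proportional to $e^{-\|\boldsymbol u-\boldsymbol x\|_1}$ violates R1, because the normalizing sum depends on $\boldsymbol x$. We instead split the Laplace density into layers and discard those that the lattice cannot resolve. The remaining layers are slightly attenuated. This leaves room in the privacy inequality, which we spend on correcting the normalization of each layer.

**1) Initialization.** Fix a smooth even probability density $\nu$ that is positive exactly on $(-\frac12,\frac12)$. For $k\ge0$, define
$$\varphi_k(z)=\int|z+2^{-k}v|\,\nu(v)\,dv,\qquad F_k=\tfrac12e^{-\varphi_k},\qquad b_k=F_k-F_{k-1},$$
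with $F_{-1}=0$. Fix a smooth probability density $\chi$ supported in $[-\frac14,\frac14]$, and put
$$B_{\boldsymbol k}(\boldsymbol z)=\prod_jb_{k_j}(z_j),\qquad \beta_{\boldsymbol k}=\int B_{\boldsymbol k},\qquad \chi_{\boldsymbol k}(\boldsymbol z)=\prod_j2^{k_j}\chi(2^{k_j}z_j).$$

To keep the codebook finite, fix a smooth even window $\omega\ge0$. It equals one on $[-\gamma-1,\gamma+1]$, vanishes outside $[-\gamma-2,\gamma+2]$, and satisfies
$$\int_\gamma^\infty(\omega(u)-1)e^{-u}du=0.\tag{2}$$
This is possible because $\omega$ may exceed one. Let $\Omega(\boldsymbol u)=\prod_j\omega(u_j)$.

Appendix A specifies constants $C_1\ge1\ge c_1$ that depend only on $\gamma$. Set
$$\kappa=\frac{2^{LR}}{C_1^L\sqrt{\Delta_{\mathbb K}}},\qquad n=\lfloor\log_2(c_1^L\kappa)\rfloor .$$
If $n<1$, nothing is sent and $\boldsymbol y=\boldsymbol 0$. Otherwise put
$$w_{\boldsymbol k}=\max\{1-8^{|\boldsymbol k|-n},0\},\qquad \beta=\sum_{\boldsymbol k}w_{\boldsymbol k}\beta_{\boldsymbol k}.$$
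The seed provides a dither $\boldsymbol d$, uniform on a fundamental domain of $\Lambda$. The codebook is $\mathcal U=(\Lambda+\boldsymbol d)\cap[-\gamma-2,\gamma+2]^L$.

**2) Encoding.** For $|\boldsymbol k|<n$, the user computes
$$r_{\boldsymbol k}(\boldsymbol x)=\frac1N\sum_{\boldsymbol u\in\mathcal U}\Omega(\boldsymbol u)B_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)-\beta_{\boldsymbol k},\qquad S_{\boldsymbol k}(\boldsymbol x)=\frac1N\sum_{\boldsymbol u\in\mathcal U}\chi_{\boldsymbol k}(\boldsymbol u-\boldsymbol x).$$
Using local randomness, the user sends the index of $\boldsymbol u\in\mathcal U$ with probability
$$p_{\boldsymbol u}(\boldsymbol x)=\frac{\Omega(\boldsymbol u)}{N\beta}\sum_{|\boldsymbol k|<n}w_{\boldsymbol k}\left[B_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)-r_{\boldsymbol k}(\boldsymbol x)\frac{\chi_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)}{S_{\boldsymbol k}(\boldsymbol x)}\right].\tag{3}$$

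**3) Decoding.** The server clips $\boldsymbol u$ to $\mathcal X$. For the criterion $\delta$, it then moves each clipped entry outward by an independent unit exponential variable. For the criterion $\mathcal E$, it applies $\mu$ to every entry instead. The encoder is the same in both cases.

### B. Analysis

**1) Achievability.** The first result bounds the gap of this scheme, with explicit dependence on the dimension.

**Theorem III.1.** *There is a constant $C$, depending only on $\gamma$, with the following property. For every $L$, every totally real field $\mathbb K$ of degree $L$, and every $R\ge0$, layered lattice rounding satisfies R1 and R2. With the respective decoders,*
$$\delta,\ \mathcal E\ \le\ C^L\Delta_{\mathbb K}\,(R+1)^{L-1}4^{-LR}.$$
*The bound on $\mathcal E$ also holds for some fixed dither, so it needs no shared randomness.*

*Proof:* See Appendix A.

There are totally real fields of unbounded degree with $\Delta_{\mathbb K}^{1/L}$ bounded [13]. Along these degrees, Theorem III.1 gives $\delta,\mathcal E\le(C(R+1)4^{-R})^L$. Once $R$ exceeds a threshold that depends only on $\gamma$, the gap is then exponentially small in the block length.

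**2) Converse.** Given a center $\boldsymbol t_m$ for message $m$, define its *slack* in direction $j$ by
$$g_{m,j}(\boldsymbol x)=p_m(\boldsymbol x)+\operatorname{sgn}(x_j-t_{m,j})\,\partial_jp_m(\boldsymbol x).$$
The slack is nonnegative when $p_m$ is admissible, and it vanishes when $p_m$ is proportional to $e^{-\|\boldsymbol x-\boldsymbol t_m\|_1}$. The next result shows that finitely many messages must leave some slack.

**Theorem III.2.** *Let $I=[-\ell/2,\ell/2]^L$ with $0<\ell\le1$. Let at most $M$ admissible functions $p_m$ sum to one on $I$, and let $\boldsymbol t_m\in I$ be arbitrary. Then, for some $c=c(L,\ell)>0$,*
$$\mathcal S:=\sum_{m}\sum_{j=1}^L\int_Ig_{m,j}(\boldsymbol x)\,|x_j-t_{m,j}|\,d\boldsymbol x\ \ge\ c\,M^{-2}(1+\log_2M)^{L-1}.$$

*Proof:* See Appendix B.

Both of our criteria dominate the expected slack, which gives the converse.

**Theorem III.3.** *For some $c=c(L,\gamma)>0$, every scheme satisfying R1 and R2 has*
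$$\delta,\ \mathcal E\ \ge\ c\,(R+1)^{L-1}4^{-LR}.$$

*Proof:* See Appendix C.

**Corollary 1.** *For fixed $L$ and $\gamma$, both $\delta^*(R)$ and $\mathcal E^*(R)$ are $\Theta(R^{L-1}4^{-LR})$ as $R\to\infty$. The least number of bits per block needed for a gap $\eta$, in either criterion, is*
$$\tfrac12\log_2\tfrac1\eta+\tfrac{L-1}2\log_2\log_2\tfrac1\eta+O(1)\qquad(\eta\to0).$$

### C. Discussion

Each halving of the gap asymptotically costs half a bit for the whole block. In a separate design it costs half a bit for every entry. For $L=1$ the two orders coincide, so the gain is a multivariate phenomenon.

The converse relies on both requirements. It does not cover variable-length codes, or schemes that are private only for one prescribed sensitivity. The Euclidean metric and the $t$-mechanism of [1] are not treated here.

The construction establishes what is achievable, and we make no claim about its efficiency. Its constants are not optimized, and (3) involves sums over the codebook. Its output is close to the Laplace mechanism but need not be exactly unbiased.

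## IV. Comparison with Existing Designs

We compare the designs analytically. The following result shows that three natural restrictions each remove the gain in the exponent.

**Theorem IV.1.** *Let $c>0$ denote a constant depending only on $L$ and $\gamma$.*

1. *If a scheme satisfies R2 and its encoder sees only $\boldsymbol x+\boldsymbol z$ and the seed, then $\mathcal E\ge c\,4^{-R}$.*
2. *Suppose a scheme satisfies R1 and, for each seed, its outputs lie in a product of $L$ sets of at most $2^R$ reals each. Then $\delta,\mathcal E\ge c\,4^{-R}$.*
3. *Let $L\le2$. Add any PPN, independent of the input and the dither, and apply subtractive dithered nearest-point quantization without overloading. If the lattice has $N$ points per unit volume, then the total error is at total variation distance at least $1/(2+32\pi^2N^{2/L})$ from $\boldsymbol z$.*

*Proof:* See Appendix D.

Part 3 concerns the architecture of [1], in the two dimensions used in its experiments. Since $N^{2/L}$ is of order $4^R$, that architecture cannot beat $4^{-R}$ there. For $L=2$ the optimum is $R\,16^{-R}$. We do not know how well additive PPN can perform on general lattices when $L\ge3$.

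The table lists the leading term of the number of bits per block needed for excess distortion $\eta$ under R1.

| Design | Bits per block |
|---|---|
| Dyadic quantized Laplace [3], with noise enlarged to meet R1 (its bound on expected length) | $L\log_2(1/\eta)$ |
| Laplace mechanism followed by the best vector quantizer | $\frac L2\log_2(1/\eta)$ |
| Layered lattice rounding | $\frac12\log_2(1/\eta)$ |
| Lower bound for all fixed-length schemes | $\frac12\log_2(1/\eta)$ |

## V. Conclusions

We determined how closely a fixed-length quantizer on a fixed cube can approach the Laplace mechanism while keeping its metric privacy against the server. In every fixed dimension the gap is $\Theta(R^{L-1}4^{-LR})$, both in total variation and in excess squared error for uniform inputs. The joint design proposed in [1] can therefore improve on quantizing the Laplace output by a factor of $L$ in the exponent, and by no more.

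## Appendix

### A. Proof of Theorem III.1

In this subsection, $c$ and $C$ depend only on $\gamma$ and the fixed functions $\nu,\chi,\omega$. They do not depend on $L$ or $c_1$ until $c_1$ has been fixed.

**Lemma A.1.** *The layers have the following properties.*

- *(a) We have $b_k\ge0$, $\sum_kb_k=\rho$ and $|F_k'|\le F_k$.*
- *(b) For $k\ge1$, $b_k$ is supported in $[-2^{-k},2^{-k}]$. Also $b_0=\rho$ outside $[-\frac12,\frac12]$.*
- *(c) We have $|b_k^{(i)}|\le C2^{(i-1)k}$ for $0\le i\le6$.*
- *(d) If $|z|\le2^{-k-2}$, then $b_k(z)\ge c2^{-k}$ and $F_k(z)-|F_k'(z)|\ge c$.*

*Proof.* For $t>0$, the function $\int|z+tv|\nu(v)\,dv$ has $t$-derivative $\int_{t|v|>|z|}|v|\nu\ge0$ and $z$-derivative $\operatorname{sgn}(z)\int_{t|v|<|z|}\nu$. It equals $|z|$ for $|z|\ge t/2$. This gives (a) and (b).

For $k\ge1$, put $h=2^{-k}$ and $z=hy$. Then
$$2b_k(z)=e^{-h\varphi_0(y)}-e^{-2h\varphi_0(y/2)}.$$
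The right side is smooth on $(h,y)\in[0,1]\times[-1,1]$ and vanishes at $h=0$. Its $y$-derivatives are therefore $O(h)$, which gives (c). For $|y|\le\frac14$, the derivative formulas give $2\varphi_0(y/2)-\varphi_0(y)\ge c$ and $1-|\varphi_0'(y)|\ge c$. This gives (d). The case $k=0$ is immediate. ∎

In particular, $\beta_{\boldsymbol k}\le C^L4^{-|\boldsymbol k|}$. If $|x|\le\gamma$ and $|u|\ge\gamma+1$, then $b_k(u-x)=0$ for $k\ge1$, and $b_0(u-x)=\frac12e^{-|u|}e^{x\operatorname{sgn}u}$. Hence (2) gives
$$\int\Omega(\boldsymbol u)B_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)\,d\boldsymbol u=\beta_{\boldsymbol k}\qquad(\boldsymbol x\in\mathcal X).\tag{A.1}$$

Write $\theta_{\boldsymbol k}=(2^{|\boldsymbol k|}/\kappa)^3$. The next lemma is the standard estimate behind Frolov's rule.

**Lemma A.2.** *Let $2^{|\boldsymbol k|}\le\kappa$. Let $f(\boldsymbol u)=\prod_jf_j(u_j)$, where each $f_j$ is smooth and compactly supported, $\|f_j\|_{L^1}\le\alpha_j$ and $\|f_j^{(5)}\|_{L^1}\le\alpha_j2^{5k_j}$. Then, for every $\boldsymbol d$,*
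$$\Big|\frac1N\sum_{\boldsymbol u\in\Lambda+\boldsymbol d}f(\boldsymbol u)-\int f\Big|\le C^L\theta_{\boldsymbol k}\prod_j\alpha_j .$$

*Proof.* By Poisson summation, the left side is at most
$$\sum_{\boldsymbol\xi\in\Lambda^*\setminus\{\boldsymbol0\}}|\hat f(\boldsymbol\xi)|\le C^L\prod_j\alpha_j\sum_{\boldsymbol\xi\in\Lambda^*\setminus\{\boldsymbol0\}}\prod_j(1+|\xi_j'|)^{-5},\qquad \xi_j'=2^{-k_j}\xi_j .$$
By (1), $\prod_j|\xi_j'|\ge\kappa2^{-|\boldsymbol k|}\ge1$. Thus $\prod_j(1+|\xi'_j|)^{-3}\le\theta_{\boldsymbol k}$. Applying (1) to differences shows that a half-open unit cube contains at most one point $\boldsymbol\xi'$. Hence $\sum_{\boldsymbol\xi}\prod_j(1+|\xi_j'|)^{-2}\le C^L$. ∎

**1) Rate.** Assume $n\ge1$, so that $\kappa\ge2$. Apply Lemma A.2 with $\boldsymbol k=\boldsymbol0$ to a fixed smooth product majorant of the indicator of $[-\gamma-2,\gamma+2]^L$. This gives $|\mathcal U|\le C_1^LN$ for some $C_1\ge1$, and defines $C_1$. Since $C_1^LN=2^{LR}$, R2 holds.

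**2) Normalization.** For $|\boldsymbol k|<n$ we have
$$\theta_{\boldsymbol k}\le c_1^{3L}8^{|\boldsymbol k|-n}.\tag{A.2}$$
Apply Lemma A.2 to $\Omega(\boldsymbol u)B_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)$ and to its $x_j$-derivative. By (A.1), these have integrals $\beta_{\boldsymbol k}$ and $0$. Uniformly in $\boldsymbol d$ and $\boldsymbol x\in\mathcal X$, we obtain
$$|r_{\boldsymbol k}|+2^{-k_j}|\partial_jr_{\boldsymbol k}|\le C^L4^{-|\boldsymbol k|}\theta_{\boldsymbol k}.\tag{A.3}$$
In the same way, $|S_{\boldsymbol k}-1|+2^{-k_j}|\partial_jS_{\boldsymbol k}|\le C^L\theta_{\boldsymbol k}$. This is at most $\frac12$ when $c_1$ is small.

Since $\Omega(\boldsymbol u)=1$ wherever $\chi_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)\ne0$, summing (3) gives
$$\sum_{\boldsymbol u\in\mathcal U}p_{\boldsymbol u}=\frac1\beta\sum_{|\boldsymbol k|<n}w_{\boldsymbol k}\,(\beta_{\boldsymbol k}+r_{\boldsymbol k}-r_{\boldsymbol k})=1 .$$

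**3) Privacy.** Let $G=\sum_{\boldsymbol k}w_{\boldsymbol k}B_{\boldsymbol k}$, and let $Q_{\boldsymbol k}=\{\boldsymbol z:|z_i|\le2^{-k_i-2}\text{ for all }i\}$. Increasing one entry of $\boldsymbol k$ by one lowers $w_{\boldsymbol k}$ by $7\cdot8^{|\boldsymbol k|-n}$ when $|\boldsymbol k|<n$. Summation by parts in $k_j$ therefore gives
$$G(\boldsymbol z)=\sum_{|\boldsymbol k|<n}7\cdot8^{|\boldsymbol k|-n}F_{k_j}(z_j)\prod_{i\ne j}b_{k_i}(z_i).$$
By Lemma A.1(a) and (d),
$$G-|\partial_jG|\ge c^L\sum_{|\boldsymbol k|<n}8^{|\boldsymbol k|-n}\,2^{k_j-|\boldsymbol k|}\,\mathbf 1_{Q_{\boldsymbol k}}.\tag{A.4}$$

Let $H_{\boldsymbol k}=r_{\boldsymbol k}(\boldsymbol x)\chi_{\boldsymbol k}(\boldsymbol u-\boldsymbol x)/S_{\boldsymbol k}(\boldsymbol x)$. By (A.3) and the bounds on $S_{\boldsymbol k}$,
$$|H_{\boldsymbol k}|+|\partial_{x_j}H_{\boldsymbol k}|\le C^L\theta_{\boldsymbol k}\,2^{k_j-|\boldsymbol k|}\,\mathbf 1_{Q_{\boldsymbol k}}(\boldsymbol u-\boldsymbol x).\tag{A.5}$$
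Now fix $c_1$ so small that, by (A.2), each bound (A.5) is at most the corresponding term of (A.4) at $\boldsymbol u-\boldsymbol x$.

The function $p_{\boldsymbol u}$ is a nonnegative constant multiple of $G(\boldsymbol u-\boldsymbol x)-\sum_{|\boldsymbol k|<n}w_{\boldsymbol k}H_{\boldsymbol k}$. It follows that $|\partial_jp_{\boldsymbol u}|\le p_{\boldsymbol u}$ for every $j$. This proves both nonnegativity and R1.

**4) Accuracy.** After averaging over the dither, the transmitted point has density
$$q(\boldsymbol u)=\frac{\Omega(\boldsymbol u)}\beta\Big[G(\boldsymbol u-\boldsymbol x)-\sum_{|\boldsymbol k|<n}w_{\boldsymbol k}H_{\boldsymbol k}\Big],$$
where $H_{\boldsymbol k}$ is evaluated with $\boldsymbol d\equiv\boldsymbol u\pmod\Lambda$. We compare it with the probability density
$$q_0(\boldsymbol u)=\Omega(\boldsymbol u)\prod_j\rho(u_j-x_j)=\Omega(\boldsymbol u)\sum_{\boldsymbol k}B_{\boldsymbol k}(\boldsymbol u-\boldsymbol x).$$
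By (A.1), the nonnegative function $q_0-\Omega\, G(\cdot-\boldsymbol x)$ has integral $1-\beta=\sum_{\boldsymbol k}(1-w_{\boldsymbol k})\beta_{\boldsymbol k}$. Also $\|q-\beta q\|_{L^1}=1-\beta$. By (A.2) and (A.3), $\int|H_{\boldsymbol k}|\,d\boldsymbol u\le C^L4^{-|\boldsymbol k|}8^{|\boldsymbol k|-n}$. Therefore
$$\|q-q_0\|_{L^1}\le C^L\sum_{\boldsymbol k}4^{-|\boldsymbol k|}\min\{1,8^{|\boldsymbol k|-n}\}.$$

Let $P_i=\binom{i+L-1}{L-1}$ be the number of indices with $|\boldsymbol k|=i$. We have $P_i\le P_n$ for $i\le n$, and $P_{n+i}\le P_nP_i$. The last sum is thus at most $P_n4^{-n}(2+(4/3)^L)$. Since $n\le LR$, we have $P_n\le C^L(R+1)^{L-1}$. Moreover, $4^{-n}\le C^L\Delta_{\mathbb K}4^{-LR}$. Hence
$$\mathrm{TV}(q,q_0)\le C^L\Delta_{\mathbb K}(R+1)^{L-1}4^{-LR}.$$

By (2), clipping a sample from $q_0$ gives exactly the law of $\boldsymbol T$ given $\boldsymbol x$. The exponential extension turns this law into that of $\boldsymbol x+\boldsymbol z$, by memorylessness. This proves the bound on $\delta$.

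The second decoder has squared error at most $4\gamma^2L$, and it attains $D_{\rm Lap}$ under $q_0$. This proves the bound on $\mathcal E$. Some fixed dither performs at least as well as the average.

Finally, if $n<1$, then $4^{LR}\le C^L\Delta_{\mathbb K}$. After enlarging $C$, the claimed bound exceeds $\max\{1,L\gamma^2\}$, and $\boldsymbol y=\boldsymbol0$ satisfies it. ∎

### B. Proof of Theorem III.2

Let $n$ be the least integer with $2^n\ge16^{L+1}M$. For each $\boldsymbol k$ with $|\boldsymbol k|=n$, partition $I$ into $2^n$ boxes $J=\prod_jJ_j$ with sides $h_j=\ell2^{-k_j}$. We call $\boldsymbol k$ the *shape* of these boxes.

**1) Boxes far from the centers.** Put
$$\sigma(J,m)=\max_j\frac{\operatorname{dist}(t_{m,j},J_j)}{h_j}.$$
Call $J$ *good* if
$$\sum_m(1+\sigma(J,m))^{-L-1}\le4^{-L-1}.\tag{B.1}$$
For a fixed shape and a fixed $m$, at most $(2a+2)^L$ boxes have $\sigma\le a$. Splitting $1+\sigma$ into dyadic ranges gives $\sum_J(1+\sigma(J,m))^{-L-1}\le2\cdot4^L$. By Markov's inequality, at most $8\cdot16^LM\le2^{n-1}$ boxes of each shape are not good. For a good box, $\sigma(J,m)\ge3$ for every $m$.

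**2) Test functions.** For a good box, define
$$E_j=\big\{x\in J_j:\ |x-t_{m,j}|\ge h_j(1+\sigma(J,m))^{-L-1}\text{ for all }m\big\}.$$
By (B.1), $|J_j\setminus E_j|\le h_j/6$. Let $E_j'$ consist of those $x$ in the left third of $J_j$ for which $x$, $x+h_j/3$ and $x+2h_j/3$ all lie in $E_j$. Then $|E_j'|\ge h_j/6$. Set
$$\psi_j=2\cosh(h_j/3)\,\mathbf 1_{E_j'+h_j/3}-\mathbf 1_{E_j'}-\mathbf 1_{E_j'+2h_j/3}.$$
This function vanishes outside $E_j$ and satisfies
$$|\psi_j|\le3,\qquad\int\psi_j(x)e^{\pm x}dx=0,\qquad\int\psi_j=2\big(\cosh(h_j/3)-1\big)|E_j'|\ge\frac{h_j^3}{54}.$$

Let $\Psi_J(\boldsymbol x)=\prod_j\psi_j(x_j)$. Since $\sum_mp_m=1$, summing over the good boxes of all shapes gives
$$\sum_{J\text{ good}}\sum_m\int p_m\Psi_J\ \ge\ \binom{n+L-1}{L-1}2^{n-1}\,54^{-L}(\ell^L2^{-n})^3\ \ge\ c\,n^{L-1}4^{-n}.\tag{B.2}$$

**3) Bounding each term by slack.** For $\tau=\pm1$, let
$$A_j^\tau(x)=\int_{\tau(v-x)>0}\psi_j(v)e^{-|v-x|}dv .$$
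Then $A_j^\tau-\tau(A_j^\tau)'=\psi_j$ and $|A_j^\tau|\le3h_j$. The two vanishing moments of $\psi_j$ imply that $A_j^\tau$ vanishes outside the interior of $J_j$. Thus every Lipschitz function $p$ satisfies
$$\int p\,\psi_j=\int(p+\tau p')A_j^\tau .$$

Given a good $J$ and a message $m$, choose a direction $j$ that attains $\sigma=\sigma(J,m)$. On $J_j$, the sign $\tau$ of $x_j-t_{m,j}$ is constant, and $h_j\le|x_j-t_{m,j}|/\sigma$. Applying the last identity in direction $j$ gives
$$\int p_m\Psi_J\le\frac{3^L}{\sigma(J,m)}\int_{J^{(m)}}\sum_{i=1}^Lg_{m,i}(\boldsymbol x)\,|x_i-t_{m,i}|\,d\boldsymbol x,\tag{B.3}$$
where $J^{(m)}=\{\boldsymbol x\in J:x_i\in E_i\text{ for all }i\ne j\}$.

**4) Bounded overlap.** Fix $m$ and $\boldsymbol x$. If $\boldsymbol x\in J^{(m)}$ and $\sigma=\sigma(J,m)$, then for every $i$,
$$(1+\sigma)^{-L-1}\le\frac{|x_i-t_{m,i}|}{h_i}\le1+\sigma .$$
The lower bound follows from the definition of $E_i$ when $i\ne j$, and from $\sigma\ge3$ when $i=j$.

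Suppose that $2^r\le1+\sigma<2^{r+1}$. Then each $k_i$ is confined to an interval of length $(L+2)(r+1)$ that depends only on $\boldsymbol x$, $m$ and $r$. For almost every $\boldsymbol x$, exactly one box of each shape contains $\boldsymbol x$. Consequently,
$$\sum_{J\text{ good}:\ \boldsymbol x\in J^{(m)}}\frac1{\sigma(J,m)}\le\sum_{r\ge0}2^{1-r}\big((L+2)(r+1)+1\big)^L\le C,$$
where $C$ depends only on $L$.

Summing (B.3) now shows that the left side of (B.2) is at most $C\mathcal S$. Since $1+\log_2M\le n$ and $2^n<2\cdot16^{L+1}M$, the theorem follows. ∎

### C. Proof of Theorem III.3

Take $\ell=\min\{\gamma,1\}$ and $M=2^{LR}$ in Theorem III.2. For each criterion, we choose centers $\boldsymbol t_m(s)\in I$ such that $\mathbb E_s\mathcal S$ is at most a constant times that criterion. This suffices, because Theorem III.2 applies to every seed. Constants here depend on $L$ and $\gamma$.

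**1) Total variation.** Let $\boldsymbol t_m$ be the projection of $\boldsymbol y_m$ onto $I$. Let $a(z)$ denote $z$ clipped to $[-1,1]$. Fix a smooth $\zeta\ge0$ that equals one on $I$ and is supported in the interior of $\mathcal X$. Below, $a$ and $a'$ are evaluated at $x_j-y_{m,j}$.

Admissibility gives $|a|p_m+a\,\partial_jp_m\ge0$ on $\mathcal X$. In the interior of $I$, the differences $x_j-t_{m,j}$ and $x_j-y_{m,j}$ have the same sign, and $|x_j-t_{m,j}|\le|a|$. Hence
$$\mathcal S\le\sum_{m,j}\int\zeta\,\big(|a|p_m+a\,\partial_jp_m\big)=\sum_{m,j}\int p_m\big[\zeta\,(|a|-a')-a\,\partial_j\zeta\big].$$
Averaging over the seed gives
$$\mathbb E_s\mathcal S\le\sum_j\int\Big(\zeta\,\mathbb E\big[(|a|-a')(x_j-y_j)\,\big|\,\boldsymbol x\big]-\partial_j\zeta\;\mathbb E\big[a(x_j-y_j)\,\big|\,\boldsymbol x\big]\Big)d\boldsymbol x .$$
Under Laplace noise, $\mathbb Ea=0$ and $\mathbb E|a|=\mathbb Ea'=1-e^{-1}$, so both conditional expectations vanish. Both test functions are bounded by one. For the scheme, each conditional expectation is therefore at most $2\delta$ in absolute value. Thus $\mathbb E_s\mathcal S\le C\delta$.

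**2) Squared error.** We first work in one coordinate. The functions $Z$ and $\mu$ are smooth on $[-\gamma,\gamma]$, with $Z$ even and $\mu$ odd. The derivative $\mu'(t)$ is the covariance of $x$ and $\operatorname{sgn}(x-t)$ under the density $e^{-|x-t|}/Z(t)$. It is therefore positive for $|t|<\gamma$.

Differentiating the defining integrals gives
$$Z-Z''=2,\qquad Z\mu-(Z\mu)''=2x,\qquad|Z'|\le Z .$$
It also shows that $f\pm f'$ vanishes at $\pm\gamma$, for $f=Z$ and for $f=Z\mu$.

Given $y\in\mathbb R$, let $t(y)\in[-\gamma,\gamma]$ minimize $|\mu(t)-y|$. Define
$$\Phi(x)=Z(x)(\mu(x)-y)^2,\qquad A_\pm=\tfrac12(\Phi\pm\Phi'),\qquad V=Z\mu^2 .$$
Write $t=t(y)$ and $\tau=\operatorname{sgn}(x-t)$. Then
$$A_\tau=\tfrac12(Z+\tau Z')(\mu-y)^2+\tau Z\mu'(\mu-y)\ \ge\ Z(x)\mu'(x)\,|\mu(x)-\mu(t)|.\tag{C.1}$$
The identities above also give
$$A_\pm\mp A_\pm'=y^2-2xy+\tfrac12(V-V''),\qquad A_\pm(\pm\gamma)=\tfrac12(V+V')(\gamma).$$

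For admissible $p$, integrate by parts on each side of $t$. The boundary terms at $t$ add up to $-p(t)\Phi(t)\le0$. Dropping them leaves
$$\int_{-\gamma}^\gamma(p+\tau p')A_\tau\le\int_{-\gamma}^\gamma p\,\big[(x-y)^2-x^2+\tfrac12(V-V'')\big]+\tfrac12(V+V')(\gamma)\big[p(\gamma)+p(-\gamma)\big].$$
Sum this inequality over admissible functions $p_m$ with $\sum_mp_m=1$, using output $y_m$ for $p_m$. Since $V$ is even, the right side becomes
$$\sum_m\int p_m(x-y_m)^2-\int x^2+\tfrac12\int V+V(\gamma).$$

The variable $T$ has density $Z/(4\gamma)$ on $(-\gamma,\gamma)$, and an atom of mass $Z(\gamma)/(4\gamma)$ at each endpoint. Hence $\frac12\int V+V(\gamma)=2\gamma\,\mathbb E\mu(T)^2$. Also $\mathbb Ex^2-\mathbb E\mu(T)^2=D_{\rm Lap}/L$. We conclude that
$$\sum_m\int(p_m+\tau_mp_m')A_{\tau_m}\le\sum_m\int p_m(x-y_m)^2-2\gamma D_{\rm Lap}/L,\tag{C.2}$$
where $\tau_m$ and $A_{\tau_m}$ correspond to $y_m$.

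Now return to dimension $L$. Apply (C.2) on each line in direction $j$, with outputs $y_{m,j}$. Integrate over the other coordinates, sum over $j$, and average over the seed. The right side becomes $(2\gamma)^L\mathcal E$.

Let $t_{m,j}$ be $t(y_{m,j})$ clipped to $[-\ell/2,\ell/2]$. On this interval, $Z$ and $\mu'$ are bounded below by positive constants. By (C.1), the weights on the left of (C.2) are nonnegative everywhere, and they are at least $c|x_j-t_{m,j}|$ on $I$. Clipping does not change the signs in the interior of $I$. Thus $c\,\mathbb E_s\mathcal S\le(2\gamma)^L\mathcal E$. ∎

### D. Proof of Theorem IV.1

**Part 1.** Given $\boldsymbol x+\boldsymbol z$, the output is independent of $\boldsymbol x$. Hence $\mathcal E=\mathbb E\|\boldsymbol y-\mu(\boldsymbol T)\|^2$. The vector $\mu(\boldsymbol T)$ is independent of the seed and has a density bounded below on the cube $\mu(I)$, with $I$ as in Appendix C. For each seed, balls of radius $c2^{-R}$ around the at most $2^{LR}$ outputs cover at most half of that cube. Therefore $\mathcal E\ge c4^{-R}$.

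**Part 2.** Fix all input coordinates except the $j$th, and merge the messages that have the same $j$th output. Sums of admissible functions are admissible, so this is a scalar scheme satisfying R1 and R2. Apply Theorem III.3 with $L=1$. The bound on $\delta$ follows because taking a marginal cannot increase total variation. The bound on $\mathcal E$ follows by averaging over the fixed coordinates and summing over $j$.

**Part 3.** The total error is $\boldsymbol n+\boldsymbol e$, where $\boldsymbol e$ is uniform on the Voronoi cell and independent of the PPN $\boldsymbol n$ [14]. The cell is convex and symmetric, with volume $1/N$. Its projection on some axis $j$ is therefore an interval $[-w,w]$ with $2w\ge N^{-1/L}$.

For $L\le2$, the density $f$ of $e_j$ is even and concave on $[-w,w]$. Concavity gives
$$\int_0^wf(x)\cos\tfrac{2\pi x}w\,dx=\int_0^{w/4}\big[f(x)+f(w-x)-f(\tfrac w2-x)-f(\tfrac w2+x)\big]\cos\tfrac{2\pi x}w\,dx\le0 .$$
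The characteristic function of $e_j$ is real and equals one at zero. It must then vanish at some $0<t\le2\pi/w\le4\pi N^{1/L}$.

Thus $\mathbb E\cos(t(n_j+e_j))=0$, whereas $\mathbb E\cos(tz_j)=1/(1+t^2)$. These expectations differ by at most twice the total variation distance, which proves the claim. ∎
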